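# Rough designs and the cost of structure discovery in high dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a regression function of Hölder smoothness $\beta>1$ that depends on at most $r$ of $d$ covariates, where $r$ is fixed and the nonzero effects are bounded away from zero. The task is to find the relevant covariates, separate the linear from the nonlinear ones, and list the interactions of every order. Let the covariates be independent, with a common positive density in the periodic Besov space $B^\alpha_{1,1}$, $\alpha\ge1$. Suppose that $\beta/\alpha$ is not an integer, and put $\ell=\max\{1,\,r-\lfloor\beta/\alpha\rfloor\}$. We prove that: (a) for a generic density, in the sense of Baire, the whole structure is recovered uniformly over the Hölder class in time $d^\ell\,\mathrm{poly}(n)$ when $\log d\le cn$, without knowledge of the density or of the error law, which has bounded variance; (b) for every density in the space, with Gaussian errors and a small enough fixed signal level, a statistical query algorithm needs order $d^\ell$ queries of constant tolerance to find one relevant covariate, so the exponent is exact for generic densities; (c) if $\beta>\max\{r,(r-1)\alpha\}$ and the errors are Gaussian, selection in time $O(nd)$ remains possible when the generic product design is made dependent by a smooth positive factor. The constants in (a) and (c) are not explicit.

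**Keywords:** Variable selection, interactions, marginal screening, statistical queries, nonparametric regression.

**AMS classifications:** 62G08, 62G10, 68Q17.

## 1. Introduction

A method for exploring a high dimensional regression should be flexible enough to detect unexpected interactions, and cheap enough to run on all the covariates. These requirements conflict. There are about $d^r$ possible interactions of order $r$, and an interaction may leave no trace on any proper subset of its covariates.

We observe $n$ independent copies of $(X,Y)$ from the model
$$Y=m(X)+\varepsilon,\qquad X\in[0,1]^d, \tag{1}$$
where $m$ depends on at most $r$ coordinates. In proposing the GRID method, Giordano, Lahiri & Parrella (Working Paper 3.231; see also their 2020 article) set out three aims for this model:

- to classify the covariates as nonlinear, linear or irrelevant;
- to find the interactions at a cost that does not grow with their order;
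- to avoid tuning parameters and the estimation of the error variance.

We ask when these aims can be met uniformly over a smoothness class.

The working paper assumes a uniform design, but it also transforms the covariates in order to reveal effects that its statistics would otherwise miss. This suggests studying how the design and the smoothness class jointly decide what is visible. We find that the deciding quantity is the ratio between the smoothness $\beta$ of $m$ and the smoothness $\alpha$ of the covariate density. For independent covariates with a generic common density, fixed $r$, a fixed small signal level and noninteger $\beta/\alpha$, the statistical query complexity of variable selection has order $d^\ell$, where
$$\ell=\max\{1,\ r-\lfloor\beta/\alpha\rfloor\}. \tag{2}$$
Every $\alpha$ derivatives of the regression function remove one factor of $d$ from the search. Once $\beta>(r-1)\alpha$, marginal screening finds every relevant covariate of every function in the class. No heredity condition or marginal signal condition is needed.

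| Design | $\beta/\alpha<1$ | $1<\beta/\alpha<2$ | $2<\beta/\alpha<3$ | $3<\beta/\alpha<4$ | $\beta/\alpha>4$ |
|---|---|---|---|---|---|
| Uniform | $d^5$ | $d^5$ | $d^5$ | $d^5$ | $d^5$ |
| Generic, smoothness $\alpha$ | $d^5$ | $d^4$ | $d^3$ | $d^2$ | $d$ |

Table 1: Statistical query complexity in the setting of Theorem 1, for $r=5$.

For example, under the uniform design the response
$$Y=\cos 2\pi(X_1+\dots+X_5)+\varepsilon$$
is independent of any four covariates. Under a design with marginal distribution function $F$, the same effect is obtained by replacing $X_j$ with $F(X_j)$, but the new function is only as smooth as $F$. We show that much smoother functions can still be hidden, and we determine the critical smoothness.

Earlier work on this problem follows two main approaches. The first restricts the form of $m$ or assumes that its effects are marginally visible. Examples are Fan & Lv (2008), Radchenko & James (2010), Zhang *et al.* (2011) and, for sparse polynomials, Andoni *et al.* (2014). The second allows a general $m$ and pays elsewhere. The local methods of Lafferty & Wasserman (2008) and Bertin & Lecué (2008) require $d=O(\log n)$. Comminges & Dalalyan (2012) reach sample sizes of order $\log d$ by searching over subsets. For binary responses, Liu & Ruan (2020) obtain a cost linear in $d$, but their guarantee for a pure interaction of order $r$ requires $n$ of order $d^{2(r-1)}\log d$.

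The closest results come from learning theory. For a fixed function and a fixed product design, Joshi *et al.* (2024) express the query exponent through the subsets of covariates on which the law of $Y$ depends. Formula (2) evaluates the worst case of that exponent over a Hölder ball. Randomly perturbed designs are known to make hard functions easy (Mossel *et al.* (2004), Kalai *et al.* (2009), Cornacchia *et al.* (2025)). There the function is fixed before the perturbation or belongs to a finite class, whereas here it is chosen from an infinite dimensional class after the design is known. Finally, the contrast between a nonsmooth density and a smooth map is used by Manring & Huang (2026) to identify analytic diffeomorphisms in independent component analysis. Our maps are real valued and have finite smoothness.

Section 2 gives the notation and assumptions. Section 3 states the main theorem and the two propositions behind it. Section 4 treats dependent covariates, and section 5 describes the procedure. The proofs are in the appendix.

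## 2. Basics of the model and of the design

Write $\|\cdot\|_0$ for the supremum norm and $\|\cdot\|_s$ for the norm of the Hölder space $C^s$. For integer $s$, the derivatives of order $s-1$ are Lipschitz. Throughout, $d>r$, $\alpha\ge1$ and $\beta>1$.

For a nonempty set $T$ of coordinates and an index $j$, define
$$I_T(m)=\sup_{x,x'}\Big|\sum_{U\subseteq T}(-1)^{|U|}m(x'_U,x_{U^c})\Big|,\qquad
N_j(m)=\sup\Big|m(x)+m(x')-2m\Big(\frac{x+x'}2\Big)\Big|.$$
The second supremum is over pairs that differ only in coordinate $j$. Covariate $j$ is *relevant* if $I_{\{j\}}(m)>0$. A relevant covariate is *nonlinear* if $N_j(m)>0$ and *linear* otherwise. The covariates in $T$ *interact* if $I_T(m)>0$. The *structure* of $m$ is the list of those $I_T$ and $N_j$ that are nonzero, and $R$ denotes the set of relevant covariates.

We use the following assumptions, with fixed positive constants $r,\Lambda,\rho,\sigma$.

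**A1)** $|R|\le r$, $\|m\|_\beta\le\Lambda$, and each $I_T(m)$ and $N_j(m)$ is either zero or at least $\rho$.

**A2)** The error is independent of $X$, with mean zero and variance at most $\sigma^2$.

**A3)** The covariates are independent with common density $\kappa$.

The density $\kappa$ is always positive and continuous on the circle $\mathbb T=\mathbb R/\mathbb Z$. The function $m$ need not be periodic. We write $\kappa(dx)$ for the product measure in any dimension.

Let $\kappa=\sum_{\nu\ge0}\kappa_\nu$ be a Littlewood–Paley decomposition, so that $\kappa_\nu$ is a trigonometric polynomial of degree at most $2^{\nu+1}$. The space $B^\alpha_{1,1}$ has norm $\sum_\nu2^{\nu\alpha}\|\kappa_\nu\|_{L^1}$. It contains $C^s(\mathbb T)$ for $s>\alpha$ and embeds in $W^{1,1}(\mathbb T)$. Let $\mathcal D_\alpha$ be the set of positive densities in this space.

Fix a smooth density $\psi$ supported in $[-1,1]$, and let $\psi_{a,w}$ be the periodization of $w^{-1}\psi((\cdot-a)/w)$. We call $\kappa$ **$\alpha$-peaked** if, for every finite set $A$ of rationals in $(0,1)$ and every integer $N\ge1$, there are $0<w<1/N$ and $\kappa^\flat\in C^\infty(\mathbb T)$ such that
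$$\|\kappa^\flat\|_N<w^{-1/N},\qquad \Big\|\kappa-\kappa^\flat-w^{\alpha+1/N}\sum_{a\in A}\psi_{a,w}\Big\|_{L^1}<w^N. \tag{3}$$

**Lemma 1.** *The $\alpha$-peaked members of $\mathcal D_\alpha$ form a dense $G_\delta$ subset of $\mathcal D_\alpha$. The $1$-peaked densities also form a dense $G_\delta$ subset of the positive continuous densities, in the supremum norm.*

*Remark 2.1:* Examples can be written down. Enumerate the pairs $(A_i,N_i)$ and take
$$\kappa=1+\sum_iw_i^{\alpha+1/N_i}\sum_{a\in A_i}(\psi_{a,w_i}-1),$$
with $w_i$ decreasing fast enough. This density can be made arbitrarily close to the uniform one.

A *statistical query algorithm* with tolerance $\tau$ (Kearns (1998)) adaptively chooses functions $\varphi(x,y)\in[-1,1]$. For each one it receives an arbitrary number within $\tau$ of $E\varphi(X,Y)$. It may be randomized.

## 3. The main idea for measuring the cost of structure discovery

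**Theorem 1.** *Consider model (1) under (A1)–(A3). Suppose that $\beta/\alpha$ is not an integer, and define $\ell$ by (2).*

*(i) Let $\kappa$ be $\alpha$-peaked. There is $c>0$ such that, as $n\to\infty$ with $\log d\le cn$, the procedure of section 5 returns the exact structure in $d^\ell\,\mathrm{poly}(n)$ operations with probability tending to one, uniformly in $m$ and in the error law. Moreover, $O(d^\ell)$ statistical queries of constant tolerance suffice to recover $R$.*

*(ii) Let $\kappa$ be any member of $\mathcal D_\alpha$, and let $\varepsilon\sim N(0,\sigma^2)$. There are $\rho_0,c>0$ such that the following holds for $\rho\le\rho_0$ and all large $d$. If a statistical query algorithm with tolerance $\tau$ outputs one index, and that index is relevant with probability at least $1/2$ for every nonconstant $m$ satisfying (A1), then it needs at least $c\tau^2d^\ell$ queries.*

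*In particular, for $\rho\le\rho_0$ and $\kappa$ in a dense $G_\delta$ subset of $\mathcal D_\alpha$, the query complexity at small constant tolerance is $\Theta(d^\ell)$.*

Both parts reduce to one question. Can the law of a smooth function of $k$ covariates stay fixed while the function changes with a further argument? The next two propositions show that, for generic $\kappa$, the answer changes at $\beta=k\alpha$.

### 3.1 Exposing the relevant covariates

**Proposition 1.** *Let $\kappa$ be $\alpha$-peaked, let $k,k'\ge0$ be integers, and let $\beta>\max\{1,k\alpha,k'\}$. Let $u,s\in C^\beta([0,1]^{1+k})$ with $s>0$, let $g\in C^\beta([0,1]^{k'})$, and let $s'\in C^\beta([0,1]^{1+k'})$. Suppose that*
$$\int\varphi(u(t,x))\,s(t,x)\,\kappa(dx)=\int\varphi(g(x'))\,s'(t,x')\,\kappa(dx') \tag{4}$$
*for all $t\in[0,1]$ and all $\varphi\in C_c^\infty(\mathbb R)$. Then $u$ does not depend on $t$.*

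Taking $s=s'=1$ and $g=u(0,\cdot)$, we see that the law of $u(t,X)$ is constant in $t$ only if $u$ is.

The idea is as follows. Together, $k$ peaks of width $w$ give the law of $u(t,X)$ a bump of mass about $w^{k\alpha}$, whose position moves with $t$. At a regular value, the rest of the design contributes only about $w^\beta$ to a test function of that width with vanishing moments. If $\beta>k\alpha$, the bump cannot be cancelled.

### 3.2 Hiding the interactions

**Proposition 2.** *Let $\kappa\in\mathcal D_\alpha$, $1\le k\le r$ and $1<\beta<k\alpha$. Let $X_1,\dots,X_r$ be independent with density $\kappa$. There is a $C^\beta$ map $\theta:\mathbb T^r\to\mathbb T$, with all first partial derivatives positive, such that $\theta(X)$ is uniform and independent of $X_S$ for every $S$ with $|S|\le r-k$.*

This is a smooth counterpart of the correlation immune functions of Siegenthaler (1984). The conditional distribution transform (Rosenblatt (1952)) enforces the conclusion for a single $S$, but it disturbs the other sets. We apply these transforms cyclically. The starting map oscillates rapidly and is not additive, which makes the disturbances small enough for the iteration to converge in $C^\beta$.

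*Remark 3.1:* A $C^\infty$ density belongs to every $\mathcal D_\alpha$, so its exponent is $r$ whatever the value of $\beta$. This is the familiar parity obstruction. The uniform design is therefore a worst case.

*Remark 3.2:* The proof of (ii) also covers integer $\beta/\alpha$. In that case (i) applies with a slightly smaller $\beta$, and the two exponents differ by at most one.

*Remark 3.3:* The constants in (i) come from compactness and depend on $\kappa$. The required sample size may be very large, although it grows only as $\log d$. Genericity is topological, and we make no claim about densities drawn from a particular prior. The lower bound concerns statistical query algorithms only.

## 4. Inference under dependent covariates

Under dependence, an irrelevant covariate may be strongly associated with $Y$. A smooth dependence, however, changes only the sizes of the bumps described above. Only a relevant covariate changes their positions. We replace (A3) by the following assumption.

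**A4)** For each set $J$ of at most $r+1$ covariates, $X_J$ has law $s_J(x)\kappa(dx)$, where $s_J\ge1/\Lambda$ and $\|s_J\|_\beta\le\Lambda$.

The functions $s_J$ are unknown. The assumption covers, for instance, mixtures of product densities $\prod_js_j(x_j)\kappa(x_j)$ with uniformly smooth and uniformly positive factors. In such a design all pairs of covariates may be correlated.

**Theorem 2.** *Assume (A1), (A2) and (A4), with Gaussian errors of unknown variance. Let $\kappa$ be $\alpha$-peaked and $\beta>\max\{r,(r-1)\alpha\}$. Within this class, the bivariate law of $(X_j,Y)$ determines whether $j$ is relevant. There is a rule, depending only on $\kappa$ and the constants of the class, that recovers $R$ in $O(nd)$ operations with error probability at most $Cde^{-cn}$. Followed by the second stage of section 5, it recovers the whole structure with probability tending to one as $n\to\infty$ with $\log d\le cn/2$.*

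## 5. The procedure

Let $P_n$ be the empirical law. For $j\notin S$, put
$$\hat D(j,S)=\sup_{t,z,y}\big|P_n(X_j\le t,X_S\le z,Y\le y)-P_n(X_j\le t)\,P_n(X_S\le z,Y\le y)\big|.$$
This is a rank statistic of the type studied by Blum *et al.* (1961). The only input of the procedure is $\ell$, which is its computational budget.

**O.** Set $\lambda_n=30\sqrt{(\ell+1)\log(nd)/n}$.

**I. First stage** (*variable selection*). Put $j$ in $\hat R$ if $\hat D(j,S)>\lambda_n$ for some $S\not\ni j$ of size $\ell-1$. If $\hat R$ is empty, stop.

**II. Second stage** (*nonlinearities and interactions*).

- Divide each axis of $[0,1]^{\hat R}$ into $\lceil n^{1/(4|\hat R|)}\rceil$ equal intervals. Let $\hat m$ be the average response in each cell, and zero in empty cells.
- Declare $j\in\hat R$ nonlinear if $N_j(\hat m)>1/\log n$, and linear otherwise.
- Declare that $T\subseteq\hat R$ interacts if $I_T(\hat m)>1/\log n$.

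The first stage takes $O(d^\ell n^{\ell+2})$ operations. When $|\hat R|\le r$, the cost of the second stage is polynomial in $n$ and does not depend on $d$.

## A. Proofs

**Proof of Lemma 1:** Fix $(A,N)$. Condition (3) is open in $L^1$, hence in both topologies considered. Smooth positive densities are dense in both spaces. Given such a density $\kappa_*$, put
$$\kappa^\flat=(1-|A|w^{\alpha+1/N})\kappa_*,\qquad \kappa=\kappa^\flat+w^{\alpha+1/N}\sum_{a\in A}\psi_{a,w}.$$
For small $w$ this is a positive density satisfying (3). The function $\psi_{a,w}$ has Besov norm $O(w^{-\alpha})$ and supremum $O(w^{-1})$. So $\kappa\to\kappa_*$ in $\mathcal D_\alpha$ as $w\to0$, and uniformly when $\alpha=1$. There are countably many pairs $(A,N)$, and both spaces are open subsets of complete metric spaces. Baire's theorem gives the result. □

**Proof of Proposition 1:** Decreasing $\beta$ slightly, we may assume that it is not an integer. Suppose that $\partial_tu\not\equiv0$.

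*Step 1: a region where $u$ has a simple form.* Choose $T\subseteq\{1,\dots,k\}$, maximal under inclusion, such that $P=\partial_tu\prod_{j\in T}\partial_ju$ is not identically zero. Put $q=|T|$, which may be zero.

By maximality, $\partial_iu=0$ on $\{P\ne0\}$ for every $i\notin T$. Thus, near any point of this set, $u$ and $P$ do not depend on $x_{T^c}$. On a fibre where $(t,x_T)$ is fixed, the set on which $P$ takes a given nonzero value is therefore open and closed. So $\{P\ne0\}$ is a union of whole fibres. It follows that there is an open box $V\subset(0,1)^{1+q}$ with
$$u(t,x)=h(t,x_T)\quad\text{whenever }(t,x_T)\in V, \tag{5}$$
where no first partial derivative of $h$ vanishes on $V$.

*Step 2: a regular level.* A *pattern* declares each coordinate to be free, equal to $0$, equal to $1$, or marked with a label $j\in T$. Given $a=(a_j)_{j\in T}$, it defines a closed *slice* of the cube, on which the coordinates labelled $j$ equal $a_j$. A number $y$ is *regular* for a function on a slice if the gradient in the free coordinates is nonzero wherever the function equals $y$. If there are no free coordinates, this means that $y$ is not attained.

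Call $(t,a)\in V$ *good* if $y=h(t,a)$ is regular

- for $u(t,\cdot)$ on every slice whose pattern omits some label, and
- for $g$ on every slice of $[0,1]^{k'}$.

By Sard's theorem, a real $C^e$ function of $e$ variables has a null set of critical values. Since $\beta>\max\{k,k'\}$, this applies to each face of each slice.

If a pattern omits $j$, the critical values of $u(t,\cdot)$ on its slice do not depend on $a_j$, while $a_j\mapsto h(t,a)$ is a diffeomorphism onto an interval. By Fubini's theorem, the first requirement fails only on a null set. The same argument with $t$ in place of $a_j$ handles the second. The good set is open, by compactness of the slices. We can therefore fix a good point $(t,a)$ whose $a_j$ are distinct rationals. Put $y=h(t,a)$.

*Step 3: a test function.* Choose $\phi\in C_c^\infty(\mathbb R)$ such that
$$\phi=1\text{ near }0,\qquad \phi\ge-\frac{\min s}{2\,k!\max s},\qquad \int z^p\phi(z)\,dz=0\quad(0\le p\le\lfloor\beta\rfloor).$$
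To obtain it, start from a very narrow nonnegative bump, whose moments are small. Cancel these moments with a small combination of fixed functions supported in $[1,2]$.

Let $f$ be one of the restrictions of $u(t,\cdot)$ or $g$ listed in Step 2. We allow each labelled coordinate to be moved by at most $w$. We claim that, for all small $w$ and $\omega$,
$$\Big|\int\phi\Big(\frac{f(x)-y}{\omega}\Big)v(x)\,dx\Big|\le C\omega^\beta\|v\|_\beta, \tag{6}$$
where the integral is over the free coordinates.

First take $w=0$. The value $y$ is also regular on every face of the slice. So at each point of $\{f=y\}$ some free coordinate satisfies $0<x_i<1$ and $\partial_if\ne0$. Cover this compact level set by finitely many boxes on which these properties hold with a margin, and take a partition of unity. For small $w$ and $\omega$, the same boxes contain the support of the integrand and the derivative bounds persist.

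In each box, substitute $z=f(x)$ for $x_i$. The integral becomes $\int\phi((z-y)/\omega)p(z)\,dz$, with $\|p\|_{\beta-1}\le C\|v\|_\beta$. Taylor's formula and the vanishing moments give (6).

*Step 4: comparison of the two sides of (4).* Apply (3) with $A=\{a_j:j\in T\}$ and let $N\to\infty$, so that $w\to0$. Put $\mu=w^{\alpha+1/N}$ and $\omega=w^\gamma$, where $k\alpha/\beta<\gamma<1$ is fixed. Use $\varphi=\phi((\cdot-y)/\omega)$ in (4).

Replace each factor $\kappa$ by $\kappa^\flat+\mu\sum_{j\in T}\psi_{a_j,w}$. This changes both sides by $O(w^N)=o(\mu^q)$. Now expand the products. Each term has a pattern: a coordinate is free if it carries $\kappa^\flat$, and has label $j$ if it carries $\psi_{a_j,w}$.

By (6), every term on the right, and every term on the left that omits a label, is
$$O\big(w^{\gamma\beta-\max(k,k')/N}\big)=o(\mu^q),$$
because $\mu^q\ge w^{k\alpha+k/N}$. Terms with more than $q$ labelled coordinates are $O(\mu^{q+1})$, because $\|\kappa^\flat-\kappa\|_{L^1}\to0$.

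There remain at most $k!$ terms on the left, in which each label occurs exactly once. In these we can replace $\kappa^\flat$ by $\kappa$, at a cost of $o(\mu^q)$. Consider the term in which each coordinate $j\in T$ has label $j$. By (5), $u=y+O(w)$ on its support. As $w/\omega\to0$, we have $\varphi(u)=1$ there, and the term is at least $\mu^q\min s$. By the lower bound on $\phi$, the other terms sum to at least $-\frac12\mu^q\min s$.

The left side of (4) is thus at least $\mu^q(\frac12\min s-o(1))$, while the right side is $o(\mu^q)$. This is a contradiction. □

**Proof of Proposition 2:** Bernstein's inequalities give
$$\|\kappa_\nu\|_{L^1}\le C2^{-\nu\alpha},\qquad \|\kappa_\nu\|_s\le C_s2^{\nu(s+1-\alpha)}\quad(s\ge0). \tag{7}$$
If $k=1$, then $\kappa\in C^{\beta-1}$ by (7), and we take $\theta=\sum_jF(x_j)$ modulo one, where $F$ is the distribution function of $\kappa$. From now on $k\ge2$. Fix a noninteger $b$ with $\beta<b<k\alpha$.

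We use three standard estimates for functions and maps on Euclidean spaces (Hörmander (1976), Appendix A):
$$\begin{aligned}
\|f\|_\beta&\le C\|f\|_0^{1-\beta/b}\|f\|_b^{\beta/b},\\
\|\nabla(f\circ g)\|_{b-1}&\le C\big(\|\nabla f\|_{b-1}+\|\nabla f\|_0\|\nabla g\|_{b-1}\big),\\
\|\nabla(g^{-1})\|_{b-1}&\le C\big(1+\|\nabla g\|_{b-1}\big).
\end{aligned} \tag{8}$$
In the second, $C$ depends on a bound for $\|\nabla g\|_0$. In the third, $g$ is a diffeomorphism and $C$ depends also on a bound for $\|\nabla(g^{-1})\|_0$.

*Notation.* Let $M$ be a positive integer and put
$$G(x)=\sum_jx_j+\frac1{8\pi r}\sum_{i<j}\sin(2\pi x_i)\sin(2\pi x_j).$$
Then $3/4\le\partial_jG\le5/4$. For a function $f(y,x)$, let $|f|_s$ be the Hölder norm of $(y,u)\mapsto f(y,u/M)$. Call $\theta=MG+v$ *$\eta$-admissible* if $v\in C^b(\mathbb T^r)$ and $|v|_1\le\eta\le1/4$. Modulo one, such a $\theta$ winds $M$ times around $\mathbb T$ in each coordinate, and $1/2\le\partial_j\theta/M\le3/2$.

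Let $E_B$ denote integration of $x_B$ against $\kappa$. Let $\delta$ be the Dirac mass on $\mathbb T$, so that
$$\int\delta(y-\theta)\,\varphi\,dx_i=\sum_{x_i:\ \theta=y\bmod1}\frac{\varphi}{\partial_i\theta}.$$
Iterated integrals of this kind do not depend on the order of integration, by a change of variables on the level set. Let $\mathrm{sw}(y)=1/2-\{y\}$ be the sawtooth function, for which $\mathrm{sw}'=\delta-1$. For nonempty $B$, define
$$f_B(y,x_{B^c})=E_B\,\delta(y-\theta),\qquad e_B(y,x_{B^c})=E_B\,\mathrm{sw}(y-\theta).$$
Thus $f_B$ is the conditional density of $\theta$ given $x_{B^c}$, and $\partial_ye_B=f_B-1$. Our aim is to make $e_B=0$ for all $B$ of size $k$.

Below, constants denoted by $C$ do not depend on $M$, $\eta$, $v$, or the parameter $\xi$ of Step 2.

*Step 1: regularity.* We show that, for admissible $\theta$ and $|B|=k$,
$$|e_B|_1\le C,\qquad |e_B|_b\le C(1+|v|_b),\qquad\text{and}\qquad |e_B|_0\le C/M\ \text{ if }v=0. \tag{9}$$

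Put $W=1+|v|_b$ and $\tilde\theta(u)=\theta(u/M)$. Fix $i\in B$, and let $H(y,u_{-i})$ be the real solution $u_i$ of $\tilde\theta(u)=y$. Then $\|\nabla H\|_0\le C$, and $\|\nabla H\|_{b-1}\le CW$ by (8).

For a continuous function $q$ on $\mathbb T$, regard $Q_q=\int\mathrm{sw}(y-\theta)q(x_i)\,dx_i$ as a function of $(y,u_{-i})$. Its gradient is
$$\nabla Q_q=\frac1M\sum_{h=0}^{M-1}\big[q(H/M)\nabla H\big](y+h,u_{-i})-\int\nabla(y-\tilde\theta)\,q(x_i)\,dx_i.$$
Apply (8) to an antiderivative of $q(\cdot/M)$ composed with $H$. This gives
$$\|\nabla Q_q\|_0\le C\|q\|_0,\qquad \|\nabla Q_q\|_{b-1}\le C\big(\|q\|_{b-1}+W\|q\|_0\big).$$
Taking $q=\kappa$ proves the first bound in (9).

For the second, expand all $k$ densities in $e_B$ as $\sum_\nu\kappa_\nu$. The resulting series converges uniformly. In each term, integrate first over a coordinate whose index $\nu$ is smallest, and bound the other $k-1$ factors in $L^1$. Summing with (7), we obtain
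$$|e_B|_b\le C+C\sum_\nu\big(2^{\nu(b-\alpha)}+W2^{\nu(1-\alpha)}\big)2^{-\nu(k-1)\alpha}\le CW,$$
because $1<b<k\alpha$.

For the third, integrate by parts in $x_i$. The sawtooth has a bounded periodic antiderivative, and $\kappa/\partial_iG$ has bounded variation in $x_i$.

*Step 2: equidistribution.* We show that for each $\xi>0$ there are $\eta$ and $M_0$ with the following property. If $M\ge M_0$ and $\theta$ is $\eta$-admissible, then
$$\|f_I-1\|_0\le\xi\quad\text{for every nonempty }I. \tag{10}$$
Moreover, for $|B|=|B'|=k$, every $y$, and every continuous function $\varphi$ of $x_{B^c}$,
$$\big\|E_{B'}[\delta(y-\theta)\varphi]-E_{B'}\varphi\big\|_{L^2(\kappa)}\le\xi\|\varphi\|_{L^2(\kappa)}. \tag{11}$$

In this step, $o(1)$ refers to $M\to\infty$ and $\eta\to0$, uniformly in $\theta$, $y$ and all fixed coordinates. Consecutive roots $x_i$ of $\theta=y$ are $(1+o(1))/\partial_i\theta$ apart. So $f_{\{i\}}$ is, up to $o(1)$, a Riemann sum for $\int\kappa=1$. Averaging over further coordinates gives (10).

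If $I=B\cap B'$ is nonempty, integrate over $x_I$ first. The function $\varphi$ does not depend on $x_I$, so the difference in (11) equals $E_{B'}[(f_I-1)\varphi]$. Then (11) follows from (10).

Now let $B\cap B'=\emptyset$. Choose one coordinate $t$ in $B$ and two coordinates $z=(x_i,x_j)$ in $B'$, and fix all the others. By Jensen's inequality, it suffices to prove the bound for the resulting operator from functions of $z$ to functions of $t$. We work with its adjoint,
$$Lg(z)=\int\delta(y-\theta(t,z))\,g(t)\,\kappa(dt),$$
and must show that $\|Lg-\int g\,d\kappa\|_{L^2(\kappa)}\le o(1)\|g\|_{L^2(\kappa)}$.

We have $\|Lg\|_{L^2(\kappa)}^2=\int g(t)g(t')\,\Gamma(dt,dt')$, where $\Gamma$ is the symmetric nonnegative measure defined by
$$\int\Psi\,d\Gamma=\int\kappa(dz)\iint\Psi(t,t')\,\delta(y-\theta(t,z))\,\delta(y-\theta(t',z))\,\kappa(dt)\kappa(dt').$$
By (10), its marginals have density $1+o(1)$ with respect to $\kappa$.

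Put $S_i=\sin2\pi x_i$ and $C_i=(4r)^{-1}\cos2\pi x_i$. A direct computation gives
$$\mathcal J(t,t',z):=\det\big(\nabla_zG(t,z),\nabla_zG(t',z)\big)=(\sin2\pi t'-\sin2\pi t)\big[C_j-C_i+C_iC_j(S_j-S_i)\big].$$
The bracket is a nonzero analytic function of $z$, and it does not involve the fixed coordinates. Hence
$$p(\zeta):=\sup_t\ \kappa\{(t',z):|\mathcal J|<2\zeta\}\to0\quad\text{as }\zeta\to0.$$

Fix $\zeta>0$. Let $\chi\in[0,1]$ be a continuous function of $|\mathcal J|$ that vanishes for $|\mathcal J|\le\zeta$ and equals one for $|\mathcal J|\ge2\zeta$. Inserting $\chi$ in the definition of $\Gamma$ gives a smaller measure. By a change of variables, its density with respect to $\kappa\otimes\kappa$ is
$$\sum_{z:\ \theta(t,z)=\theta(t',z)=y\bmod1}\frac{\chi\,\kappa(x_i)\kappa(x_j)}{|\det(\nabla_z\theta(t,z),\nabla_z\theta(t',z))|}=\int\chi\,\kappa(dz)+o(1). \tag{12}$$

To verify the equality in (12), divide $\mathbb T^2$ into small squares. On a square meeting the support of $\chi$, the map $\Theta(z)=(\theta(t,z),\theta(t',z))\in\mathbb R^2$ has $\nabla\Theta/M$ close to a constant matrix with determinant at least $\zeta$ in absolute value. It is therefore injective there. The image of the square has boundary length $O(M)$, so the number of points of $(y,y)+\mathbb Z^2$ in it equals its area plus $O(M)$. Sum over the squares, let $M\to\infty$ and $\eta\to0$, and then let the side of the squares tend to zero.

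Thus $\Gamma\ge q\,\kappa\otimes\kappa$, where $q=\int\chi\,\kappa(dz)-o(1)$ can be taken symmetric and at most one. Write
$$\Gamma-\kappa\otimes\kappa=(\Gamma-q\,\kappa\otimes\kappa)-(1-q)\,\kappa\otimes\kappa.$$
Both measures on the right are nonnegative and symmetric. Their marginal densities with respect to $\kappa$ are at most $p(\zeta)+o(1)$. By the Cauchy–Schwarz inequality,
$$\|Lg\|^2_{L^2(\kappa)}\le\Big(\int g\,d\kappa\Big)^2+\big(2p(\zeta)+o(1)\big)\|g\|^2_{L^2(\kappa)}.$$
Also $\int Lg\,d\kappa=\int g\,d\kappa+o(1)\|g\|_{L^2(\kappa)}$, by (10). Expanding $\|Lg-\int g\,d\kappa\|^2_{L^2(\kappa)}$ and letting $\zeta\to0$ proves (11).

*Step 3: one correction.* Let $\xi\le1/2$, and take $\eta$ and $M$ as in Step 2. For $|B|=k$, put
$$\Delta=e_B(\theta,x_{B^c}),\qquad \theta_s=\theta+s\Delta\quad(0\le s\le1).$$
By (8) and (9),
$$|\Delta|_b\le C(1+|v|_b). \tag{13}$$

Suppose that every $\theta_s$ is $\eta$-admissible. Denote the errors of $\theta_1$ by $e^+_{B'}$. By (10), the map $\Phi_s(y)=y+se_B(y,x_{B^c})$ is a diffeomorphism of $\mathbb T$. Since $\Phi_1'=f_B$, the variable $\theta_1=\Phi_1(\theta)$ is uniform given $x_{B^c}$. So $e_B^+=0$.

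To control the other errors, put $\tilde e_s(y,x_{B^c})=e_B(\Phi_s^{-1}(y),x_{B^c})$. This is the value of $\Delta$ on $\{\theta_s=y\}$. From $\tilde e_s(y)=e_B(y-s\tilde e_s(y))$ and (10), we get $|\tilde e_s-e_B|\le\xi|\tilde e_s|$. Hence, pointwise,
$$|\tilde e_s|\le2|e_B|,\qquad |\tilde e_s-e_B|\le2\xi|e_B|.$$
Differentiating the error of $\theta_s$ gives
$$\frac d{ds}E_{B'}\,\mathrm{sw}(y-\theta_s)=-K_s(y,\cdot)+\int_{\mathbb T}K_s(y',\cdot)\,dy',\qquad K_s=E_{B'}[\delta(y-\theta_s)\tilde e_s].$$

Take $L^2$ norms with respect to $dy\otimes\kappa$. By (11), $\|K_s-E_{B'}e_B\|_{L^2}\le4\xi\|e_B\|_{L^2}$. Moreover $E_{B'}e_B=E_Be_{B'}$, since both equal $e_{B\cup B'}$. Subtracting the average over $y$ does not increase the $L^2$ norm. Finally, $\|K_s\|_0\le\frac32\|e_B\|_0$ by (10). Integrating over $s$ gives
$$\|e^+_{B'}\|_{L^2}\le2\|e_{B'}\|_{L^2}+4\xi\|e_B\|_{L^2},\qquad \|e^+_{B'}\|_0\le\|e_{B'}\|_0+3\|e_B\|_0. \tag{14}$$

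*Step 4: iteration.* Start from $v=0$ and correct the $J=\binom rk$ sets cyclically. In this step $n$ counts the corrections. Let $a_n$ and $c_n$ be the largest supremum norm and the largest $L^2$ norm of the errors after $n$ corrections, and let $\Delta_n$ be the next correction. Suppose that all paths used so far are $\eta$-admissible.

By (9), (13) and (14), we have $|\Delta_n|_b\le C^{n+1}$ and $a_n\le C4^n/M$. Also, $c_n$ grows by a factor of at most $4$ at each step. During a cycle each error is set to zero once, and afterwards it obeys (14). A full cycle therefore multiplies $c_n$ by at most $4\cdot8^J\xi$. Hence
$$c_n\le C^{n+1}\xi^{\lfloor n/J\rfloor}.$$

Each error is a function of at most $r$ variables, with Lipschitz constant at most $CM$ by (9). The one attaining $a_n$ is at least $a_n/2$ in absolute value on a set of measure at least $(a_n/M)^r/C$. So $a_n^{r+2}\le CM^rc_n^2$. Multiplying by $a_n^r\le(C4^n/M)^r$ eliminates $M$, and we obtain
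$$|\Delta_n|_0\le a_n\le C^{n+1}\min\big\{M^{-1},\ \xi^{\lfloor n/J\rfloor/(r+1)}\big\}.$$
We now interpolate between this decaying norm and the growing norm $|\Delta_n|_b$, as in the Nash–Moser method. By (8),
$$|\Delta_n|_1+|\Delta_n|_\beta\le t_n:=C_*^{\,n+1}\min\big\{M^{-1},\ \xi^{\lfloor n/J\rfloor/(r+1)}\big\}^{1-\beta/b},$$
where $C_*$ does not depend on $\xi$, $\eta$ or $M$.

Choose the parameters in the following order.

1. Take $\xi$ so small that $\sum_nt_n$ converges even when the entry $M^{-1}$ is omitted.
2. Take $\eta$ and $M_0$ from Step 2.
3. Take $M\ge M_0$ so large that $\sum_nt_n<\eta$, which is possible by dominated convergence.

The bound on $\Delta_n$ used only the preceding paths. So all paths are admissible by induction.

The corrections are summable in $C^\beta$, and the limit $\theta$ satisfies $\partial_j\theta\ge M/2$. Its level sets are null along each coordinate. By dominated convergence, its errors $e_B$ are the limits of the errors along the iteration, which are zero. Hence $f_B=1$ for all $|B|=k$, as required. □

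**Proof of Theorem 1(i):**

*A uniform gap.* Consider pairs consisting of an error law of variance at most $\sigma^2$ and mean zero, and a function $m$ on $[0,1]^r$ with $\|m\|_\beta\le\Lambda$ and $I_{\{1\}}(m)\ge\rho$. They form a compact set under weak and uniform convergence. Put $S=\{2,\dots,\ell\}$. We claim that $X_1$ is never independent of $(X_S,Y)$.

Suppose otherwise, and let $X'$ denote the last $r-\ell$ covariates. By continuity, the law of $m(t,z,X')+\varepsilon$ is constant in $t$ for every $z$. The characteristic function of $\varepsilon$ is nonzero near the origin, and that of the bounded variable $m(t,z,X')$ is entire. So the law of $m(t,z,X')$ is also constant in $t$. Since $(r-\ell)\alpha<\beta$, Proposition 1 applies with $k=k'=r-\ell$. It shows that $m$ does not depend on $t$, a contradiction.

Let $D$ be the population version of $\hat D$. If $D(1,S)\to0$ along a sequence of pairs, then independence holds for any limit pair. Hence $D(1,S)\ge\gamma$ for some $\gamma>0$ common to all pairs.

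In the original model, enlarge $R$ to $r$ indices if necessary. Then every relevant $j$ has a set $S$ of size $\ell-1$ with $D(j,S)\ge\gamma$. For irrelevant $j$, $D(j,S)=0$ for all $S$.

*First stage.* The Vapnik–Chervonenkis inequality for orthants in $\mathbb R^{\ell+1}$ (Devroye *et al.* (1996), Theorem 12.5) states that
$$P\big(\sup|P_n-P|>u\big)\le8(n+1)^{\ell+1}e^{-nu^2/32}.$$
Take $u=\lambda_n/3$ and a union bound over the at most $d^\ell$ pairs $(j,S)$. With probability tending to one, $|\hat D-D|\le\lambda_n$ for all of them. If $c$ is small and $n$ is large, then $2\lambda_n<\gamma$, and so $\hat R=R$.

*Second stage.* It suffices to analyse $\hat m$ computed with the true $R$. There are $O(n^{1/4})$ cells. With probability tending to one, each contains at least $c'n^{3/4}$ observations. By Chebyshev's inequality and a union bound, all cell averages of the errors are then at most $n^{-1/8}$ in absolute value, except with probability $O(n^{-1/4})$. The oscillation of $m$ on a cell is $O(n^{-1/(4r)})$. Therefore $\|\hat m-m\|_0=O(n^{-1/(8r)})$ with probability tending to one.

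The functionals $I_T$ and $N_j$ are Lipschitz in the supremum norm. By (A1), the threshold $1/\log n$ eventually classifies all of them correctly.

*Queries.* For each pair in the compact set above, some continuous functions of $X_1$ and of $(X_S,Y)$, bounded by one, have nonzero covariance. By compactness, a finite list of such functions gives a covariance bounded away from zero for every pair. Estimating these covariances for all $(j,S)$ takes $O(d^\ell)$ queries of constant tolerance. All of them vanish when $j$ is irrelevant. □

**Proof of Theorem 1(ii):** If $\ell\ge2$, apply Proposition 2 with $k=r-\ell+1=\lfloor\beta/\alpha\rfloor+1$, and let $m_0$ be a small multiple of $\cos2\pi\theta$. If $\ell=1$, let $m_0$ be a small multiple of $x_1+\dots+x_r$. In both cases $m_0$ satisfies (A1), with $\rho_0$ the smallest of its finitely many nonzero functionals $I_T$ and $N_j$. Also, $m_0(X)+\varepsilon$ is independent of any $\ell-1$ covariates.

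The rest is the standard orthogonality argument (Blum *et al.* (1994), Joshi *et al.* (2024)). For large $d$, choose a prime $p\ge\max\{r,4\}$ in $[d/(2r),d/r]$. Identify $rp$ of the covariates with $\{1,\dots,r\}\times\mathbb F_p$. The graphs of the polynomials of degree less than $\ell$ give $p^\ell$ sets $R$ of size $r$. Two of them share at most $\ell-1$ indices, and each index lies in at most a fraction $1/p$ of them.

Let $P_R$ be the model with regression function $m_0(x_R)$. Let $P_0$ be the product of its $X$ and $Y$ marginals, which does not depend on $R$. Put $L_R=dP_R/dP_0$. Jensen's inequality, applied to the Gaussian mixture in the denominator, gives
$$E_0L_R^2\le H:=\exp(4\Lambda^2/\sigma^2).$$
For $R\ne R'$, the variables $L_R$ and $L_{R'}$ are independent under $P_0$ given $(Y,X_{R\cap R'})$. Each has conditional mean one, by the choice of $m_0$. So the functions $L_R-1$ are orthogonal in $L^2(P_0)$. By Bessel's inequality, a query $\varphi$ satisfies $|E_R\varphi-E_0\varphi|>\tau$ for at most $H/\tau^2$ sets $R$.

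Choose $R$ uniformly, and let the oracle answer $E_0\varphi$ whenever that answer is allowed. Fix the internal randomness of an algorithm that makes at most $Q$ queries. Except with probability $QH/(\tau^2p^\ell)$, it behaves as it does on the answers $E_0\varphi$, where its output does not depend on $R$. Its success probability is thus at most
$$\frac{QH}{\tau^2p^\ell}+\frac1p.$$
For this to reach $1/2$ we need $Q\ge\tau^2p^\ell/(4H)$. The last assertion of the theorem follows from (i), (ii) and Lemma 1. □

**Proof of Theorem 2:** Let $Z$ be an independent standard normal variable. Define two sets of bivariate laws.

- $\mathcal P_1$ consists of the laws of $(t,\,u(t,x)+\sigma_1Z)$, where $(t,x)\in[0,1]^r$ has law $s\,d\kappa$ and $I_{\{1\}}(u)\ge\rho$.
- $\mathcal P_0$ consists of the laws of $(t,\,g(x')+\sigma_0Z)$, where $(t,x')\in[0,1]^{r+1}$ has law $s'\,d\kappa$.

Here $u,g,s,s'$ have $C^\beta$ norm at most $\Lambda$, the weights satisfy $s,s'\ge1/\Lambda$, and $\sigma_0,\sigma_1\in[0,\sigma]$. Both sets are weakly compact. The law of $(X_j,Y)$ lies in $\mathcal P_1$ if $j$ is relevant, and in $\mathcal P_0$ otherwise.

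Suppose that a law belongs to both sets. Cancel the Gaussian factor with the smaller variance from the characteristic functions. Since $u$ and $g$ are bounded, this forces $\sigma_0=\sigma_1$. Then $(t,u)$ and $(t,g)$ have the same law. So (4) holds for almost every $t$, and for every $t$ by continuity. This contradicts Proposition 1 with $k=r-1$ and $k'=r$. Hence $\mathcal P_0$ and $\mathcal P_1$ are disjoint, which is the first assertion.

By compactness of $\mathcal P_0\times\mathcal P_1$, there are finitely many bounded continuous functions whose vectors of expectations under the two sets are at distance at least $\gamma>0$ in the maximum norm. Fix a finite $\gamma/8$-net of the vectors arising from $\mathcal P_1$. Declare $j$ relevant if the empirical vector computed from $(X_j,Y)$ lies within $\gamma/2$ of this net.

The rule takes $O(n)$ operations for each $j$. It is correct whenever the empirical vector is within $\gamma/4$ of its expectation. Hoeffding's inequality and a union bound give the error probability $Cde^{-cn}$. The analysis of the second stage in Theorem 1 used only a lower bound on the density of $X_R$, so it applies here unchanged. □

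## References

Andoni A., Panigrahy R., Valiant G., Zhang L. (2014) Learning sparse polynomial functions. *Proceedings of SODA*, 500–510.

Bertin K., Lecué G. (2008) Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electronic Journal of Statistics*, 2, 1224–1241.

Blum A., Furst M., Jackson J., Kearns M., Mansour Y., Rudich S. (1994) Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proceedings of STOC*, 253–262.

Blum J.R., Kiefer J., Rosenblatt M. (1961) Distribution free tests of independence based on the sample distribution function. *Annals of Mathematical Statistics*, 32, 485–498.

Comminges L., Dalalyan A.S. (2012) Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics*, 40, 2667–2696.

Cornacchia E., Mikulincer D., Mossel E. (2025) Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

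Devroye L., Györfi L., Lugosi G. (1996) *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

Fan J., Lv J. (2008) Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B*, 70, 849–911.

Giordano F., Lahiri S.N., Parrella M.L. GRID for model structure discovering in high dimensional regression. DiSES Working Paper 3.231, Università degli Studi di Salerno.

Giordano F., Lahiri S.N., Parrella M.L. (2020) GRID: a variable selection and structure discovery method for high dimensional nonparametric regression. *Annals of Statistics*, 48, 1848–1874.

Hörmander L. (1976) The boundary problems of physical geodesy. *Archive for Rational Mechanics and Analysis*, 62, 1–52.

Joshi N., Misiakiewicz T., Srebro N. (2024) On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kalai A.T., Samorodnitsky A., Teng S.-H. (2009) Learning and smoothed analysis. *Proceedings of FOCS*, 395–404.

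Kearns M. (1998) Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 983–1006.

Lafferty J., Wasserman L. (2008) Rodeo: sparse, greedy nonparametric regression. *Annals of Statistics*, 36, 28–63.

Liu K., Ruan F. (2020) A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215.

Manring I., Huang K. (2026) Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.

Mossel E., O'Donnell R., Servedio R.A. (2004) Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences*, 69, 421–434.

Radchenko P., James G.M. (2010) Variable selection using adaptive nonlinear interaction structures in high dimensions. *Journal of the American Statistical Association*, 105, 1541–1553.

Rosenblatt M. (1952) Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 470–472.

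Siegenthaler T. (1984) Correlation-immunity of nonlinear combining functions for cryptographic applications. *IEEE Transactions on Information Theory*, 30, 776–780.

Zhang H.H., Cheng G., Liu Y. (2011) Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association*, 106, 1099–1112.
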